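\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\lap}{\mathbf{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KTD}{B_{\mathrm{KTD}}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}

\newtheorem{lemm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{defn}{Definition}

\title{Optimal Interpretable Stability Bounds for Spectral Graph Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral graph filters are often applied to graphs whose edges are noisy or have been tampered with. For many filters, the change of output is controlled by the operator norm of the change in the normalised Laplacian. Kenlay, Thanou and Dong bounded this norm using the degrees and the edits around each node, provided that no degree doubles. In this paper we determine the best possible bound of this kind. For every perturbation and every $k\geq1$, we give a min--max formula that equals the supremum of the norm over all perturbations with the same $k$-hop degree statistics. It needs no assumption on the degrees, never exceeds the earlier bound, and can be smaller by an unbounded factor. We also find in closed form the exact worst case when each node loses and gains at most given fractions of its edges. If both fractions are $\varepsilon$, the norm is at most $\frac{3+\sqrt2}{2}\varepsilon$, and this constant is optimal. Finally, we prove converses on the given graph: with logarithmically many hops, the bound is within a constant factor of the true norm on sparse graphs, and on every graph some subset of the edits attains it up to an absolute constant.
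\end{abstract}

\section{Introduction}
\label{sec:introduction}
A spectral graph filter processes a signal on the nodes of a graph by applying a function of the graph Laplacian to it. Such filters are used for denoising and as layers of graph neural networks. The graph is seldom known exactly, so one would like to know which changes to its edges leave the output nearly unchanged.

For the usual filters this comes down to estimating $\norm{\lap_p-\lap}_2$, where $\lap$ and $\lap_p$ are the normalised Laplacians before and after the change. The value of this norm does not by itself explain which features of a perturbation are harmful. Kenlay, Thanou and Dong \cite{KTD} gave an interpretable upper bound, written in terms of the edits at each node and the degrees of that node and its neighbours. Their bound requires that no degree doubles and that no node is isolated. They report that it is loose on graphs with skewed degrees, and indeed it can tend to infinity while the norm tends to zero. This raises the question of how much local degree information can say about stability.

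In this work we answer that question exactly. There are three contributions. First, for each $k\geq1$ we give a bound $\Lambda_k$ that uses only $k$-hop degree statistics, and we prove that no valid bound using those statistics is smaller \emph{on any input} (Theorem~\ref{thm:main}). The bound of \cite{KTD} uses one-hop statistics, so $\Lambda_1$ is its optimal replacement. Second, we give closed-form bounds (Theorem~\ref{thm:closed}) and deduce the exact worst case under relative budgets at the nodes (Theorem~\ref{thm:budget}). These bounds allow arbitrary degree changes, isolated nodes and edge weights, three extensions proposed in \cite{KTD}. Third, we compare $\Lambda_k$ with errors that actually occur on the given graph (Theorem~\ref{thm:given}).

\section{Related work}
\label{sec:related}
\subsection{Stability of graph filters}
Levie, Isufi and Kutyniok \cite{LIK} and Gama, Bruna and Ribeiro \cite{GBR} bound the change of a filter by the size of the change in the graph shift operator. Structural bounds on that size were obtained for degree preserving rewiring in \cite{KTDrewire}, and for general edits in \cite{KTD}, which is the work closest to ours. The argument in \cite{KTD} passes through the largest absolute row sum of $\lap_p-\lap$. Wang, Ollila and Vorobyov \cite{WOV} use the same row sums under a random error model, without the restriction on degree doubling. Our bound is never larger than the exact largest row sum, and can be smaller by an unbounded factor. Other later results assume a preserved community structure \cite{NHW} or a bounded ratio of degrees \cite[Lemma~5.3]{MO}, or average over a distribution of signals \cite{ZKZCD}.

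A standard argument for random graphs treats the changes of the adjacency and degree matrices separately; see for example \cite{CR}. When each node loses and gains at most a fraction $\varepsilon$ of its edges, this argument gives $3\varepsilon+O(\varepsilon^2)$. Thus the order $\varepsilon$ in Theorem~\ref{thm:budget} is folklore, and our contribution there is the exact value.

\subsection{Local bounds on the spectral radius}
Many bounds on the spectral radius of a graph use local degrees or walk counts \cite{Nik}. Our Lemma~\ref{lem:split} is the known device of dividing each edge unequally between its endpoints, as in the subnormal labellings of Lu and Man \cite{LM}. Theorem~\ref{thm:given}(b) is a weighted form of the orientation bounds in \cite{Hayes,DGJ}. What we have not found in the literature is the converse, that this device yields the best bound obtainable from local degree statistics.

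Our proof of the converse borrows the matching of coloured half-edges from configuration models \cite{BC} and signed two-fold lifts from Bilu and Linial \cite{BL}. Its layers of geometrically varying size are a finite analogue of the role played by amenability and the modular function in the norm formulas of Saloff-Coste and Woess \cite{SW}.

\section{Preliminaries and problem formulation}
\label{sec:preliminaries}
A \emph{perturbation} is a pair $(\G,\G_p)$ of simple undirected graphs on the same set $\V$ of $n$ nodes. If $\G$ has adjacency matrix $\A$ and degree matrix $\D$, we write $\N(\G)=\D^{-1/2}\A\D^{-1/2}$ and $\lap=\I-\N(\G)$, with $\D^{-1/2}_{uu}=0$ at an isolated node. We define $\A_p$ and $\lap_p$ from $\G_p$ in the same way. The error matrix is $\E=\lap_p-\lap$, and its operator norm $\norm{\E}_2$ is the \emph{error norm}. We write $\E_u$ for row $u$, $\norm{\E}_1=\max_u\norm{\E_u}_1$, and $\abs{\E}$ for the matrix of absolute values.

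Each edge $uv$ of $\G\cup\G_p$ has a \emph{status} $s(uv)$: deleted, added or remaining. Let $\mathcal D_u$, $\mathcal A_u$ and $\mathcal R_u$ be the corresponding sets of neighbours of $u$, with sizes $\Delta_u^-$, $\Delta_u^+$ and $r_u$. The degrees of $u$ in $\G$ and $\G_p$ are $d_u=r_u+\Delta_u^-$ and $d_u'=r_u+\Delta_u^+$, and
\begin{equation}
\label{eq:entries}
\E_{uv}=\begin{cases}
(d_ud_v)^{-1/2} & \text{if } v\in\mathcal D_u,\\
-(d_u'd_v')^{-1/2} & \text{if } v\in\mathcal A_u,\\
(d_ud_v)^{-1/2}-(d_u'd_v')^{-1/2} & \text{if } v\in\mathcal R_u,\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
The deleted and added fractions at $u$ are
\[
p_u=\Delta_u^-/d_u,\qquad q_u=\Delta_u^+/d_u',
\]
with $0/0=0$. Both lie in $[0,1]$.

Let $\delta_u$ and $\delta_u'$ be the least degree of a neighbour of $u$ in $\G$ and in $\G_p$. Let $\alpha_u$ be the maximum of $\abs{d_v'-d_v}/d_v$ as $v$ ranges over $u$ and its neighbours in $\G$. Theorem~1 of \cite{KTD} states that, if neither graph has an isolated node and all $\alpha_u<1$, then
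\begin{equation}
\label{eq:ktd}
\norm{\E}_2\leq\KTD:=\max_{u\in\V}\bigg\{\frac{\Delta_u^-}{\sqrt{d_u\delta_u}}+\frac{\Delta_u^+}{\sqrt{d_u'\delta_u'}}+\frac{\alpha_u}{1-\alpha_u}\,\frac{r_u}{\sqrt{d_u\delta_u}}\bigg\}.
\end{equation}
Its proof shows that $\norm{\E}_2\leq\norm{\E}_1\leq\KTD$. We put $\KTD=\infty$ when the assumptions fail. Our goals are 1) to find the smallest bound that uses information of this kind, and 2) to compare it with the true error norm.

\section{Local bounds}
\label{sec:local}
We describe the degree information around a node by colour refinement, also known as the Weisfeiler--Leman procedure. Put
\[
\chi_0(u)=(\Delta_u^-,\Delta_u^+,r_u),\qquad
\chi_{k+1}(u)=\Big(\chi_k(u),\ \{\!\{(s(uv),\chi_k(v)) : uv\in\G\cup\G_p\}\!\}\Big),
\]
where double braces denote a multiset. Thus $\chi_1(u)$ lists the edges at $u$, with their statuses and the degrees and edit counts of their endpoints. The colour $\chi_k(u)$ determines $\chi_j(u)$ for $j\leq k$.

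\begin{defn}
The \emph{$k$-profile} of a perturbation records, for each colour, the proportion of nodes $u$ for which $\chi_k(u)$ is that colour. A \emph{$k$-local bound} is a function of the $k$-profile, with values in $[0,\infty]$, that is at least $\norm{\E}_2$ for every perturbation.
\end{defn}

Both $\KTD$ and $\norm{\E}_1$ are $1$-local bounds. The definition places no restriction on the form of a bound, which may involve maxima, averages or any other statistics of the colours. The least $k$-local bound is
\[
\OPT_k=\sup\big\{\norm{\tilde\E}_2 : (\tilde\G,\tilde\G_p)\text{ has the same $k$-profile as }(\G,\G_p)\big\},
\]
where $\tilde\E$ is the error matrix of $(\tilde\G,\tilde\G_p)$. This supremum ranges over graphs of all sizes. We evaluate it in the next section.

\section{Optimal bound on filter output change}
\label{sec:optimal}
All proofs are given in Appendix~\ref{app:proofs}.

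\subsection{Bounding the error norm}
An \emph{arc} is an ordered pair $(u,v)$ such that $uv$ is an edge of $\G\cup\G_p$. A \emph{splitting} assigns a number $\theta_{uv}>0$ to each arc so that $\theta_{uv}\theta_{vu}=1$.

\begin{lemm}
\label{lem:split}
Every splitting satisfies $\norm{\E}_2\leq\norm{\,\abs{\E}\,}_2\leq\max_u\sum_v\theta_{uv}\abs{\E_{uv}}$.
\end{lemm}

Fix $k\geq1$. The \emph{class} of the arc $(u,v)$ is $a=(\chi_{k-1}(u),s(uv),\chi_{k-1}(v))$, and $\bar a$ denotes the class of $(v,u)$. By Eq.~\eqref{eq:entries}, $\abs{\E_{uv}}$ is a function $w_a$ of the class, and $w_{\bar a}=w_a$. Let $\Theta_k$ be the set of splittings that are constant on each class, and define
\begin{equation}
\label{eq:Lambda}
\Lambda_k=\inf_{\theta\in\Theta_k}\max_{u\in\V}\bigg\{\sum_{v\in\mathcal D_u}\frac{\theta_{uv}}{\sqrt{d_ud_v}}+\sum_{v\in\mathcal A_u}\frac{\theta_{uv}}{\sqrt{d_u'd_v'}}+\sum_{v\in\mathcal R_u}\theta_{uv}\abs[\bigg]{\frac1{\sqrt{d_ud_v}}-\frac1{\sqrt{d_u'd_v'}}}\bigg\}.
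\end{equation}
In the variables $\log\theta_{uv}$ this is a convex minimisation with at most one unknown per edge.

Let $m_u(a)$ be the number of arcs of class $a$ that start at $u$. For a probability vector $\mu$ on $\V$, put $M_a(\mu)=\sum_u\mu_um_u(a)$. We can now state the main result.

\begin{thm}
\label{thm:main}
For every perturbation and every $k\geq1$,
\begin{equation}
\label{eq:main}
\norm{\E}_2\leq\OPT_k=\Lambda_k=\max_\mu\sum_aw_a\sqrt{M_a(\mu)M_{\bar a}(\mu)},
\end{equation}
where the sum is over the classes that occur. In particular, every $k$-local bound is at least $\Lambda_k$ on every perturbation, and
\[
\norm{\E}_2\leq\dots\leq\Lambda_2\leq\Lambda_1\leq\norm{\E}_1\leq\KTD.
\]
\end{thm}

The main step is the inequality $\OPT_k\geq\Lambda_k$. From a nearly optimal $\mu$ we build simple graphs that have exactly the given profile and whose error norm is close to $\Lambda_k$.

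\subsection{Bounding the error norm in closed form}
For $t\in\R$ and nodes $u,v$, define
\begin{gather*}
\ell_u(t)=\sum_{v\in\mathcal D_u}d_u^{-t}d_v^{\,t-1}+\sum_{v\in\mathcal A_u}(d_u')^{-t}(d_v')^{t-1},\\
c_{uv}=\abs[\Big]{\sqrt{(1-p_u)(1-p_v)}-\sqrt{(1-q_u)(1-q_v)}}.
\end{gather*}
Note that $\ell_u(1)=p_u+q_u$. Let
\[
\psi(x,y,c)=\frac{x+y}2+\sqrt{\frac{(x-y)^2}4+c^2}
\]
be the larger eigenvalue of $\left(\begin{smallmatrix}x&c\\c&y\end{smallmatrix}\right)$. For $c\geq0$ it is non-decreasing in each argument.

\begin{thm}
\label{thm:closed}
The following hold for every perturbation.
\begin{enumerate}
\item[(a)] For every $t\in\R$,
\[
\norm{\E}_2\leq\Phi_t:=\max\Big\{\max_u\ell_u(t),\ \max_{uv\text{ remaining}}\psi\big(\ell_u(t),\ell_v(t),c_{uv}\big)\Big\}.
\]
\item[(b)] $\Phi_{1/2}\leq\KTD$.
\item[(c)] The supremum $\OPT_0$ is attained, and
\[
\OPT_0=\max\Big\{\max_u\,(p_u+q_u),\ \max_{u,v:\ r_u,r_v>0}\psi(p_u+q_u,\,p_v+q_v,\,c_{uv})\Big\},
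\]
where $u$ and $v$ need not be adjacent or distinct.
\end{enumerate}
\end{thm}

Part (a) also holds for graphs with non-negative weights and self-loops, so it covers the augmented adjacency matrix used in graph convolutional networks. In that setting put $\mathbf R=\min(\A,\A_p)$ entrywise, $\mathbf W^-=\A-\mathbf R$ and $\mathbf W^+=\A_p-\mathbf R$. The row sums of these matrices are $r_u$, $\Delta_u^-$ and $\Delta_u^+$. The two sums in $\ell_u(t)$ are weighted by $\mathbf W^-_{uv}$ and $\mathbf W^+_{uv}$, and $uv$ counts as remaining when $\mathbf R_{uv}>0$.

\subsection{Bounding the error norm under budgets and rewiring}
Suppose that we only know how large a fraction of its edges each node may lose or gain. Exchanging $\G$ and $\G_p$ exchanges the two fractions and preserves the error norm, so we may take the first budget to be the larger.

\begin{thm}
\label{thm:budget}
Let $0\leq q\leq p\leq1$. The supremum of $\norm{\E}_2$ over all perturbations with $p_u\leq p$ and $q_u\leq q$ at every node is
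\[
F(p,q)=p+\frac q2+\sqrt{\frac{q^2}4+\Big(p-1+\sqrt{1-q}\Big)^2}.
\]
It is attained when $p,q$ are rational and less than $1$. In particular $F(p,0)=2p$, and every perturbation satisfies
\begin{equation}
\label{eq:constant}
\norm{\E}_2\leq\frac{3+\sqrt2}2\,\max_{u\in\V}\max\{p_u,q_u\},
\end{equation}
where the constant cannot be reduced.
\end{thm}

The upper bounds use only Theorem~\ref{thm:closed}(a), so they hold for weighted graphs too. If all degrees are preserved, then $p_u=q_u$ and $c_{uv}=0$, and Theorem~\ref{thm:closed}(c) reduces to the following.

\begin{corr}
If $d_u'=d_u$ for every node, then $\norm{\E}_2\leq\OPT_0=2\max_u\Delta_u^-/d_u$.
\end{corr}

Corollary~1 of \cite{KTD} states the bound $\max_u2\Delta_u^-/\sqrt{d_u\delta_u}$ for double edge rewiring. It relies on $\delta_u'=\delta_u$, which has to be added as an assumption. To see this, take two stars with $m\geq5$ leaves each, and rewire one edge of each star so as to join the two leaves and the two centres. Then $\E$ has an entry $-1$, while the stated bound is $2/\sqrt m$. Eq.~\eqref{eq:ktd} is not affected.

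\subsection{Bounding filter output change}
Following \cite{KTD}, call a filter $g$ \emph{linearly stable} with constant $C$ if $\norm{g(\lap)-g(\lap_p)}_2\leq C\norm{\E}_2$ for all perturbations. For such a filter and any signal $\x\neq0$, our results give
\[
\frac{\norm{g(\lap)\x-g(\lap_p)\x}_2}{\norm{\x}_2}\leq C\Lambda_k\leq C\min\{\KTD,\Phi_1\}.
\]
The last step holds because $\Phi_1$ is a $1$-local bound. For the low-pass filter studied in \cite{KTD}, a standard resolvent estimate gives a result that is sharp for the filter itself.

\begin{corr}
\label{cor:lowpass}
Let $g(\lambda)=(1+\beta\lambda)^{-1}$ with $\beta>0$. Then $\norm{g(\lap)-g(\lap_p)}_2\leq\beta\Lambda_k/(1+\beta\Lambda_k)$. Over all perturbations that only delete edges and have $p_u\leq p\leq1$ at every node, the supremum of $\norm{g(\lap)-g(\lap_p)}_2$ is exactly $2\beta p/(1+2\beta p)$.
\end{corr}

\subsection{Interpretation of the bound}
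Eq.~\eqref{eq:Lambda} is a load balancing problem. Each edge places a load $\abs{\E_{uv}}$ on both endpoints. One endpoint may divide its load by any factor, provided the other multiplies its load by the same factor. The row sum bound forbids this exchange, and so overcharges a hub whose neighbours have spare capacity. By Theorem~\ref{thm:main}, local degree information certifies a small error norm if and only if some local rule of exchange makes every load small.

Theorem~\ref{thm:budget} gives a simple sufficient condition: each node should change a small fraction of its own edges, whatever the degrees of its neighbours. Its proof also identifies a worst case. All nodes use their full deletion budget, and the remaining edges join nodes that use their full addition budget to nodes that gain nothing.

\section{Tightness}
\label{sec:tightness}
\subsection{How large is the improvement?}
Let $\G$ be the complete bipartite graph with $s\geq2$ hubs on one side and $s$ groups of $m$ nodes on the other. For each $i$, delete the edges between hub $i$ and group $i$. Then $p_u=\alpha_u=1/s$ and $q_u=0$ at every node, so Eq.~\eqref{eq:ktd} applies. With $\mathbf J$ the $s\times s$ all-ones matrix, the off-diagonal block of $\E$ is
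\[
\Big(\tfrac1s\mathbf J-\tfrac1{s-1}(\mathbf J-\I)\Big)\otimes m^{-1/2}\mathbf 1_m^T .
\]
The first factor has eigenvalues $0$ and $1/(s-1)$, and its absolute row sums are $2/s$. Hence
\[
\norm{\E}_2=\frac1{s-1},\qquad \Lambda_1\leq\Phi_1=\frac2s,\qquad \KTD\geq\norm{\E}_1=\frac{2\sqrt m}s .
\]
For $m=s^4$ the earlier bounds tend to infinity with $s$, whereas ours tends to zero and stays within a factor $2$ of the truth.

Weights on edges are needed for Theorem~\ref{thm:main}. The classical Schur test takes $\theta_{uv}=y_v/y_u$, and for $k=1$ a function $y$ of $\chi_0$ does not suffice. Consider the complete $m$-ary tree of depth $5$. Declare the edges from a node to its children deleted if its depth is even, and added otherwise. All non-zero entries of $\abs{\E}$ equal $m^{-1/2}$. Nodes at depths $2$ and $4$ share one colour $\chi_0$, and nodes at depths $1$ and $3$ share another. The loads at depths $2$ and $3$ therefore have product $(m+1)^2/m$, so this test gives more than $\sqrt m$, whereas $\Lambda_1\leq\Phi_1=2$.

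\subsection{How tight is the bound on the given graph?}
The graphs that prove Theorem~\ref{thm:main} are larger than $\G$. The next result concerns $\G$ itself.

\begin{thm}
\label{thm:given}
Put $\Lambda_\infty=\norm{\,\abs{\E}\,}_2$. The following hold for every perturbation.
\begin{enumerate}
\item[(a)] $\Lambda_\infty\leq\Lambda_k\leq n^{1/(2k)}\Lambda_\infty$ for every $k\geq1$.
\item[(b)] If $\G\cup\G_p$ has an orientation with all out-degrees at most $\kappa$, then $\Lambda_\infty\leq2\sqrt\kappa\,\norm{\E}_2$.
\item[(c)] Some subset of the deletions and additions, applied to $\G$, has error norm at least $\Lambda_\infty/11$.
\end{enumerate}
\end{thm}

Take $k\geq\log_2n$. Parts (a) and (b) give $\norm{\E}_2\leq\Lambda_k\leq\sqrt{8\kappa}\,\norm{\E}_2$, however skewed the degrees are. For a Barab\'asi--Albert graph with $m$ edges per new node and at most $b$ additions at each node, one may take $\kappa=m+b$. No such guarantee holds for $\KTD$ or $\norm{\E}_1$, since the bipartite example above with $s=2$ has $\kappa=2$.

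Part (c) needs no sparsity. Fix $\G$ and any family of permitted edit sets that is closed under taking subsets, such as those within a total budget or within budgets at the nodes. Then the largest value of $\Lambda_k$ over the family is at most $11\sqrt2$ times the largest error norm over the family.

\section{Discussion}
\label{sec:discussion}
We have determined the least bound on the error norm that can be read from $k$-hop degree statistics, for every $k$, and the exact worst case under relative budgets at the nodes. A smaller bound must use further information, such as the number of nodes or the short cycles through which entries of $\E$ can cancel.

Two questions remain open. The graphs in our lower bound can be very large, and we do not know the optimal bound when the number of nodes is also prescribed. Moreover, apart from Corollary~\ref{cor:lowpass}, our exact results concern the error norm. It would be useful to have an analogue of Theorem~\ref{thm:main} for $\norm{g(\lap)-g(\lap_p)}_2$ with a general filter $g$.

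\appendix
\section{Proofs}
\label{app:proofs}

\subsection{The optimal local bound}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We have $2\abs{x_ux_v}\leq\theta_{uv}x_u^2+\theta_{vu}x_v^2$ on each edge. Hence
\[
\abs{\x^T\E\x}\leq\sum_{u,v}\abs{\E_{uv}}\abs{x_u}\abs{x_v}\leq\sum_ux_u^2\sum_v\theta_{uv}\abs{\E_{uv}} .
\]
Both $\E$ and $\abs{\E}$ are symmetric, so maximising over unit vectors gives the result.
\end{proof}

For the lower bounds we assemble new perturbations from copies of the nodes of a given one. Fix $k\geq0$. When $k=0$, the class of an arc is just its status, so that $\bar a=a$. By Eq.~\eqref{eq:entries} there is a function $\eta$, the same for all perturbations and symmetric in its outer arguments, such that $\E_{uv}=\eta(\chi_0(u),s(uv),\chi_0(v))$ on every edge.

A \emph{copy} of $u\in\V$ is a new node carrying $m_u(a)$ half-edges, or \emph{stubs}, of each class $a$. An \emph{assembly} consists of a finite set $S$ of copies and a set $P$ of disjoint pairs of stubs, in which each stub of class $a$ is either unpaired or paired with a stub of class $\bar a$. A pair $e$ of status $s$ that joins a copy of $u$ to a copy of $v$ has value $\eta_e=\eta(\chi_0(u),s,\chi_0(v))$. We write $e=ij$ if its stubs belong to $i,j\in S$. Loops and parallel pairs are allowed.

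\begin{lemm}
\label{lem:assembly}
For every assembly and every non-zero vector $\x\in\R^S$ with non-negative entries, there is a perturbation with the same $k$-profile as $(\G,\G_p)$ whose error matrix satisfies
\begin{equation}
\label{eq:quotient}
\norm{\tilde\E}_2\geq\frac{2\sum_{e=ij\in P}\abs{\eta_e}x_ix_j}{\norm{\x}_2^2}.
\end{equation}
\end{lemm}

\begin{proof}
We first complete the assembly. Add copies, on which $\x$ is zero, until all nodes of $\V$ have the same number of copies. Reversal is an involution without fixed points on the arcs of $\G\cup\G_p$. So there are now equally many stubs of classes $a$ and $\bar a$, and an even number of class $a$ if $a=\bar a$. The same is then true of the unpaired stubs, and we can extend $P$ to pair them all. This does not decrease the right side of Eq.~\eqref{eq:quotient}.

Next we pass to a simple graph. List the pairs as $e_1,\dots,e_m$, write $e_l=i_lj_l$, and choose $\epsilon_l\in\{\pm1\}$ with $\epsilon_l\eta_{e_l}=\abs{\eta_{e_l}}$. On the node set $S\times\mathbb Z_{2m+1}\times\{\pm1\}$, join
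\[
(i_l,z,\sigma)\quad\text{to}\quad(j_l,z+l,\epsilon_l\sigma)
\]
for all $l,z,\sigma$, and give this edge the status of $e_l$. The residues $\pm1,\dots,\pm m$ are distinct and non-zero modulo $2m+1$, so there are no loops or parallel edges. The statuses define a perturbation $(\tilde\G,\tilde\G_p)$. Each stub of $i$ gives exactly one edge at $(i,z,\sigma)$.

We now check the profile. Let $\pi$ send $(i,z,\sigma)$ to the node of $\V$ of which $i$ is a copy. Counting stubs by status shows that $\tilde\chi_0=\chi_0\circ\pi$. Let $k\geq1$. A stub of class $(\gamma,s,\gamma')$ is paired with a stub on a copy of a node whose colour $\chi_{k-1}$ is $\gamma'$. So, for each new node $\tilde u$, the multiset of pairs $(s(\tilde u\tilde v),\chi_{k-1}(\pi\tilde v))$ over its neighbours $\tilde v$ equals the corresponding multiset at $\pi\tilde u$. For $j\leq k-1$ the colour $\chi_{k-1}$ determines $\chi_j$, and so $\tilde\chi_j=\chi_j\circ\pi$ implies $\tilde\chi_{j+1}=\chi_{j+1}\circ\pi$. By induction $\tilde\chi_k=\chi_k\circ\pi$. All fibres of $\pi$ have the same size, so the $k$-profiles agree.

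Finally, $\tilde\E$ takes the value $\eta_{e_l}$ on each of the $2(2m+1)$ edges that arise from $e_l$. The vector $\tilde x_{(i,z,\sigma)}=\sigma x_i$ therefore satisfies
\[
\tilde\x^T\tilde\E\tilde\x=2(2m+1)\cdot2\sum_l\abs{\eta_{e_l}}x_{i_l}x_{j_l},\qquad
\norm{\tilde\x}_2^2=2(2m+1)\norm{\x}_2^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} A splitting in $\Theta_k$ takes a value $e^{z_a}$ on class $a$, where $z$ lies in the linear space $Z=\{z:z_{\bar a}=-z_a\}$. Thus
\[
\Lambda_k=\inf_{z\in Z}\max_u\sum_am_u(a)w_ae^{z_a}.
\]
The numbers $m_u(a)$ are determined by $\chi_k(u)$, so $\Lambda_k$ depends only on the $k$-profile. By Lemma~\ref{lem:split} it is a $k$-local bound. Hence $\norm{\E}_2\leq\OPT_k\leq\Lambda_k$.

\emph{Duality.} We use the minimax theorem \cite{Sion} in the following form. If $X$ is compact and convex, $Z$ is convex, and $f$ is continuous on $X\times Z$, concave in its first argument and convex in its second, then $\inf_Z\max_Xf=\max_X\inf_Zf$. Take for $X$ the probability vectors on $\V$, and $f(\mu,z)=\sum_aw_aM_a(\mu)e^{z_a}$. Then $\inf_Z\max_Xf=\Lambda_k$.

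For fixed $\mu$, the infimum over $z$ separates. A pair of classes $a\neq\bar a$ contributes
\[
w_a\inf_{y\in\R}\big(M_ae^y+M_{\bar a}e^{-y}\big)=2w_a\sqrt{M_aM_{\bar a}},
\]
and a class with $a=\bar a$ contributes $w_aM_a$. Therefore $\Lambda_k=\max_\mu H(\mu)$, where $H(\mu)=\sum_aw_a\sqrt{M_a(\mu)M_{\bar a}(\mu)}$.

\emph{Lower bound.} As $H$ is continuous, it suffices to prove $\OPT_k\geq H(\mu)$ when all $\mu_u$ are positive and rational. Then all $M_a=M_a(\mu)$ are positive and rational.

List the pairs of classes with $a\neq\bar a$ as $\{a_1,\bar a_1\},\dots,\{a_J,\bar a_J\}$. Let $\tau_{a_j}$ be the $j$th unit vector of $\mathbb Z^J$, let $\tau_{\bar a_j}=-\tau_{a_j}$, and let $\tau_a=0$ if $a=\bar a$. For $h\in\mathbb Z^J$ put $\omega(h)=\prod_j(M_{a_j}/M_{\bar a_j})^{h_j}$. Then
\begin{equation}
\label{eq:balance}
\omega(h)M_a=\omega(h+\tau_a)M_{\bar a}\qquad\text{for all $h$ and $a$.}
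\end{equation}
Fix an integer $T\geq2$ and let $\Omega=\{1,\dots,T\}^J$, which is a single point if $J=0$. Choose a positive integer $Q$ such that $Q\omega(h)\mu_u$ is an even integer for all $h\in\Omega$ and $u\in\V$.

For each $h\in\Omega$, form a layer containing $Q\omega(h)\mu_u$ copies of each node $u$. This layer has $Q\omega(h)M_a$ stubs of class $a$, which is an even number. If $a=\bar a$, pair these stubs among themselves. Whenever $h$ and $h+\tau_{a_j}$ both lie in $\Omega$, pair the stubs of class $a_j$ in layer $h$ bijectively with those of class $\bar a_j$ in layer $h+\tau_{a_j}$. This is possible by Eq.~\eqref{eq:balance}. In the resulting assembly, for every class $a$, the stubs of class $a$ in layer $h$ are paired into layer $h+\tau_a$ whenever that layer exists. For each $a$ this is the case for at least $(1-1/T)T^J$ values of $h$.

Let $\x$ equal $(Q\omega(h))^{-1/2}$ on layer $h$. Each layer contributes $\sum_u\mu_u=1$ to $\norm{\x}_2^2$, so $\norm{\x}_2^2=T^J$. Since $k\geq1$, a pair containing a stub of class $a$ has $\abs{\eta_e}=w_a$. Summing over paired stubs counts each pair twice, and so
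\[
2\sum_{e=ij\in P}\abs{\eta_e}x_ix_j
=\sum_a\ \sum_{h:\ h,\,h+\tau_a\in\Omega}\frac{w_a\,Q\omega(h)M_a}{Q\sqrt{\omega(h)\omega(h+\tau_a)}}
\geq\Big(1-\frac1T\Big)T^JH(\mu).
\]
Here we used that each summand equals $w_a\sqrt{M_aM_{\bar a}}$, by Eq.~\eqref{eq:balance}. Lemma~\ref{lem:assembly} gives $\OPT_k\geq(1-1/T)H(\mu)$. Letting $T\to\infty$ completes the proof of Eq.~\eqref{eq:main}.

The final chain of inequalities follows from $\Theta_k\subseteq\Theta_{k+1}$, the choice $\theta\equiv1$, and the inequality $\norm{\E}_1\leq\KTD$ of \cite{KTD}.
\end{proof}

\subsection{Closed forms}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
(a) We treat weighted graphs directly and write $\ell_u=\ell_u(t)$. Sums run over ordered pairs, and terms of weight zero are omitted. If $r_u>0$, then $1-p_u=r_u/d_u$ and $1-q_u=r_u/d_u'$. Hence
\begin{equation}
\label{eq:c}
\abs[\big]{(d_ud_v)^{-1/2}-(d_u'd_v')^{-1/2}}=\frac{c_{uv}}{\sqrt{r_ur_v}}\qquad\text{whenever } r_u,r_v>0,
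\end{equation}
and consequently
\[
\abs{\E_{uv}}\leq\frac{\mathbf W^-_{uv}}{\sqrt{d_ud_v}}+\frac{\mathbf W^+_{uv}}{\sqrt{d_u'd_v'}}+\frac{\mathbf R_{uv}c_{uv}}{\sqrt{r_ur_v}}.
\]
For the first term we use
\[
\frac{2\abs{x_ux_v}}{\sqrt{d_ud_v}}\leq d_u^{-t}d_v^{\,t-1}x_u^2+d_v^{-t}d_u^{\,t-1}x_v^2,
\]
and for the second term the same inequality with $d'$ in place of $d$. Put $y_u=\abs{x_u}/\sqrt{r_u}$ when $r_u>0$, so that $x_u^2=\sum_v\mathbf R_{uv}y_u^2$. We obtain
\begin{align*}
\abs{\x^T\E\x}&\leq\sum_u\ell_ux_u^2+\sum_{u,v}\mathbf R_{uv}c_{uv}y_uy_v\\
&=\sum_{u:\,r_u=0}\ell_ux_u^2+\frac12\sum_{u,v}\mathbf R_{uv}\big(\ell_uy_u^2+\ell_vy_v^2+2c_{uv}y_uy_v\big)\\
&\leq\Phi_t\bigg(\sum_{u:\,r_u=0}x_u^2+\frac12\sum_{u,v}\mathbf R_{uv}(y_u^2+y_v^2)\bigg)=\Phi_t\norm{\x}_2^2 .
\end{align*}

(b) We may assume that $\KTD<\infty$. Take $t=1/2$. Then $\ell_u$ is at most the sum of the first two terms in Eq.~\eqref{eq:ktd}. For a remaining edge $uv$, the ratio $\sqrt{d_ud_v/(d_u'd_v')}$ lies between $1/(1+\alpha_u)$ and $1/(1-\alpha_u)$. As in \cite[Lemma~1]{KTD}, this gives $\abs{\E_{uv}}\leq\frac{\alpha_u}{1-\alpha_u}(d_u\delta_u)^{-1/2}$. Hence $\ell_u+r_u\abs{\E_{uv}}\leq\KTD$, and the same holds at $v$. By Eq.~\eqref{eq:c}, the non-negative matrix
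\[
\begin{pmatrix}\ell_u&r_u\abs{\E_{uv}}\\ r_v\abs{\E_{uv}}&\ell_v\end{pmatrix}
\]
has $\psi(\ell_u,\ell_v,c_{uv})$ as an eigenvalue. Its row sums are at most $\KTD$, and therefore so is this eigenvalue.

(c) The stated expression depends only on the $0$-profile and is at least $\Phi_1$. By (a), it is at least $\OPT_0$. For the converse and for attainment, we realise each term as the quotient in Eq.~\eqref{eq:quotient} with $k=0$.

For the term $p_u+q_u$, take two copies of $u$. Pair the deleted stubs of one with those of the other, and do the same with the added stubs. With $\x=(1,1)$ the quotient is $p_u+q_u$.

Now let $r_u,r_v>0$. Take a group of $2r_v$ copies of $u$ and a separate group of $2r_u$ copies of $v$. Pair the deleted stubs within each group, and likewise the added stubs. Each group has $2r_ur_v$ stubs of status remaining; pair these across the groups. Let $(\xi_1,\xi_2)$ be a non-negative unit vector. Let $\x$ equal $\xi_1/\sqrt{2r_v}$ on the first group and $\xi_2/\sqrt{2r_u}$ on the second, so that $\norm{\x}_2=1$. By Eq.~\eqref{eq:c}, the quotient is
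\[
(p_u+q_u)\xi_1^2+(p_v+q_v)\xi_2^2+2c_{uv}\xi_1\xi_2 .
\]
Its maximum over such $(\xi_1,\xi_2)$ is $\psi(p_u+q_u,p_v+q_v,c_{uv})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Put $\gamma(p,q)=\sqrt{1-q}-(1-p)$ and $z_+=\max\{z,0\}$. Since $p\geq q$, we have $\gamma(p,q)\geq0$ and $\gamma(p,q)\geq\gamma(q,p)$. Also $F(p,q)=\psi(p+q,p,\gamma(p,q))\geq p+q$.

By Theorem~\ref{thm:closed}(a) with $t=1$, the upper bound follows once we show that
\[
U:=(p_u+q_u)x^2+(p_v+q_v)y^2+2c_{uv}xy\leq F(p,q)
\]
for all nodes $u,v$ and all non-negative unit vectors $(x,y)$. Exchanging $u$ and $v$ if necessary, assume that $x\geq y$. Write $a_u=\sqrt{1-p_u}\geq a:=\sqrt{1-p}$ and $b_u=\sqrt{1-q_u}\geq b:=\sqrt{1-q}$.

Suppose first that $c_{uv}=b_ub_v-a_ua_v$. Expanding the squares and using $b_v\leq1$, we get
\[
U=2-(a_ux+a_vy)^2-(b_ux-b_vy)^2\leq2-a^2(x+y)^2-\big((bx-y)_+\big)^2 .
\]
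If $y>bx$, rotate $(x,y)$ towards $(1,0)$ until $y=bx$. This decreases $x+y$ and leaves the last term zero, so the right side does not decrease. It is therefore enough to bound the right side when $0\leq y\leq bx$. There it equals
\[
(p+q)x^2+py^2+2\gamma(p,q)xy\leq\psi\big(p+q,p,\gamma(p,q)_+\big).
\]
This computation did not use $p\geq q$. In the other case, $c_{uv}=a_ua_v-b_ub_v$, it therefore gives $U\leq\psi(p+q,q,\gamma(q,p)_+)$. By the monotonicity of $\psi$, both bounds are at most $F(p,q)$.

For the lower bound, let $p,q<1$ be rational. Choose a positive integer $r$ such that $\Delta^-=rp/(1-p)$ and $\Delta^+=rq/(1-q)$ are integers. In the hypercube of dimension $\Delta^-+\Delta^++r$, assign a status to each coordinate direction so that all nodes have colour $(\Delta^-,\Delta^+,r)$. Take the disjoint union with a second hypercube whose nodes have colour $(\Delta^-,0,r)$. The two colours have fractions $(p,q)$ and $(p,0)$, and between them $c_{uv}=\gamma(p,q)$. By Theorem~\ref{thm:closed}(c), some perturbation with only these colours has error norm at least $F(p,q)$. For general $p,q$, approximate from below by rationals and use the continuity of $F$.

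Finally, $0\leq\gamma(\varepsilon,\varepsilon)\leq\varepsilon/2$, and $\gamma(\varepsilon,\varepsilon)/\varepsilon\to1/2$ as $\varepsilon\to0$. So $F(\varepsilon,\varepsilon)/\varepsilon$ is at most $(3+\sqrt2)/2$ and tends to this value. This proves Eq.~\eqref{eq:constant} and the optimality of its constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lowpass}]
The first step is the standard argument for operator monotone functions \cite[Section~X.1]{Bhatia}. Let $\mathbf X=\I+\beta\lap$, $\mathbf Y=\I+\beta\lap_p$ and $\zeta=\beta\norm{\E}_2$. In the positive semidefinite order we have $\I\preceq\mathbf Y\preceq\mathbf X+\zeta\I$ and $\I\preceq\mathbf X$. Hence
\[
\mathbf X^{-1}-\mathbf Y^{-1}\preceq\mathbf X^{-1}-(\mathbf X+\zeta\I)^{-1}\preceq\frac{\zeta}{1+\zeta}\,\I .
\]
Exchanging $\mathbf X$ and $\mathbf Y$ gives $\norm{g(\lap)-g(\lap_p)}_2\leq\zeta/(1+\zeta)$. Both upper bounds now follow from Theorems~\ref{thm:main} and~\ref{thm:budget}.

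For $p=j/d<1$, take the hypercube $\{0,1\}^d$ and delete all edges in the first $j$ directions. The signal $x_u=(-1)^{u_1+\dots+u_j}$ satisfies $\lap\x=2p\x$ and $\lap_p\x=0$. The filter distance is thus at least $g(0)-g(2p)=2\beta p/(1+2\beta p)$. Other values of $p$ follow by approximation from below.
\end{proof}

\subsection{Converses on the given graph}

\begin{proof}[Proof of Theorem~\ref{thm:given}]
We may assume that $\E\neq0$.

(a) The first inequality is Lemma~\ref{lem:split}. For the second, define $\lambda>0$ and $\mathbf y$ by
\[
\lambda^k=\max_u\big(\abs{\E}^k\mathbf 1\big)_u,\qquad \mathbf y=\sum_{j=0}^{k-1}\lambda^{-j}\abs{\E}^j\mathbf 1 .
\]
Then $\lambda^k\leq\norm{\,\abs{\E}^k\mathbf 1}_2\leq\sqrt n\,\Lambda_\infty^k$. The entries of $\mathbf y$ are positive, and entrywise
\[
\abs{\E}\,\mathbf y=\lambda\big(\mathbf y-\mathbf 1+\lambda^{-k}\abs{\E}^k\mathbf 1\big)\leq\lambda\mathbf y .
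\]
By induction on $j$, the number $(\abs{\E}^j\mathbf 1)_u$ is determined by $\chi_j(u)$. So $y_u$ is determined by $\chi_{k-1}(u)$, and the splitting $\theta_{uv}=y_v/y_u$ belongs to $\Theta_k$. It gives $\Lambda_k\leq\lambda\leq n^{1/(2k)}\Lambda_\infty$.

(b) Write $\abs{\E}=\mathbf X+\mathbf X^T$, where $\mathbf X_{uv}=\abs{\E_{uv}}$ if the edge is oriented from $u$ to $v$, and $\mathbf X_{uv}=0$ otherwise. Each row of $\mathbf X$ has at most $\kappa$ non-zero entries. By the Cauchy--Schwarz inequality,
\[
\norm{\mathbf X\x}_2^2\leq\kappa\sum_{u,v}\mathbf X_{uv}^2x_v^2\leq\kappa\max_v\norm{\E_v}_2^2\,\norm{\x}_2^2\leq\kappa\norm{\E}_2^2\norm{\x}_2^2 .
\]
Thus $\Lambda_\infty\leq2\norm{\mathbf X}_2\leq2\sqrt\kappa\,\norm{\E}_2$.

(c) Let $\mathcal H$ be the graph of remaining edges. The graphs obtained from $\G$ by a subset of the edits are the graphs $\mathcal K$ with $\mathcal H\subseteq\mathcal K\subseteq\G\cup\G_p$. Let $h$ be the maximum of $\norm{\N(\mathcal K)-\N(\G)}_2$ over these graphs. Let $\mathbf B^-$ be the restriction of $\N(\G)$ to the deleted edges, and $\mathbf B^+$ the restriction of $\N(\G_p)$ to the added edges. Put
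\[
\mathbf C^-=\N(\mathcal H)-\N(\G)+\mathbf B^-,\qquad \mathbf C^+=\N(\mathcal H)-\N(\G_p)+\mathbf B^+ .
\]
These two matrices have non-negative entries, because degrees in $\mathcal H$ are at most those in $\G$ and in $\G_p$. They satisfy $\norm{\mathbf C^-}_2\leq h+\norm{\mathbf B^-}_2$ and $\norm{\mathbf C^+}_2\leq2h+\norm{\mathbf B^+}_2$. Moreover $\E=\mathbf B^--\mathbf C^--\mathbf B^++\mathbf C^+$. The operator norm is monotone in the entries of a non-negative matrix, so
\[
\Lambda_\infty\leq\norm{\mathbf B^-+\mathbf C^-+\mathbf B^++\mathbf C^+}_2\leq2\norm{\mathbf B^-}_2+2\norm{\mathbf B^+}_2+3h .
\]
It remains to show that $\norm{\mathbf B^\pm}_2\leq2h$.

Let $\mathcal F$ be either the set of deleted edges or the set of added edges, and let $\mathbf B$ be the corresponding matrix. Give the nodes independent uniform signs $\sigma_u$, and let $\mathbf S$ be the diagonal matrix of these signs. Let $\mathcal K$ consist of $\mathcal H$ and the edges $uv\in\mathcal F$ with $\sigma_u=\sigma_v$. Since $\N(\G)$ has zero diagonal, $\mathbb E[\mathbf S\N(\G)\mathbf S]=0$. Therefore
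\[
\mathbf Z:=\mathbb E[\mathbf S\N(\mathcal K)\mathbf S]=\mathbb E\big[\mathbf S(\N(\mathcal K)-\N(\G))\mathbf S\big]
\]
satisfies $\norm{\mathbf Z}_2\leq h$. We claim that $\mathbf Z\geq\mathbf B/2$ entrywise, which gives $\norm{\mathbf B}_2\leq2h$.

An edge $uv\in\mathcal F$ belongs to $\mathcal K$ with probability $1/2$. In that event $\sigma_u\sigma_v=1$, and the degrees of $u$ and $v$ are at most their degrees in $\mathcal H\cup\mathcal F$. Hence $\mathbf Z_{uv}\geq\mathbf B_{uv}/2$.

Now let $uv\in\mathcal H$. Let $n_u^+$ and $n_u^-$ count the $\mathcal F$-neighbours of $u$ with sign $+1$ and $-1$, and similarly for $v$. Since $uv\notin\mathcal F$, these four counts do not depend on $\sigma_u$ or $\sigma_v$. Averaging over these two signs first gives $\mathbf Z_{uv}=\mathbb E[f_uf_v]$, where
\[
f_u=\tfrac12\big((r_u+n_u^+)^{-1/2}-(r_u+n_u^-)^{-1/2}\big).
\]
Both $f_u$ and $f_v$ are non-increasing in every sign. Both have mean zero, since they change sign when all signs are reversed. Harris' inequality \cite{Harris} states that two non-increasing functions of finitely many independent signs have non-negative covariance. Hence $\mathbf Z_{uv}\geq0=\mathbf B_{uv}$. All other entries of $\mathbf Z$ and $\mathbf B$ vanish. This proves the claim, and so $\Lambda_\infty\leq11h$.
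\end{proof}

\end{document}
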